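# AN ACCELERATION BARRIER FOR A CLASS OF NONSMOOTH NONLINEAR ASYNCHRONOUS STENCIL ITERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether nonlinear safeguards can give an asynchronously convergent method the speed of overrelaxation. The problem is a semilinear elliptic difference equation with mesh size $h$ in dimension $d\ge2$. The method applies one Lipschitz, lexicographically smooth rule of radius $R$ to $k$ real variables at every grid point. Limiters, clipping and medians are thus allowed. We assume that the rule satisfies the usual weighted maximum-norm condition for asynchronous convergence, uniformly for small periodic data of all periods. We prove that halving the error in that norm then takes at least $C^{-kR}h^{-2}$ steps for the worst data, under every schedule, including the synchronous one. For $C^1$ rules, a corresponding spectral bound follows from mere stability under delays of at most two steps. The exponential dependence on $k$ is attained, up to its base, by a globally convergent nearest-neighbour method when the derivative of the nonlinearity lies between two positive constants.

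## 1. Introduction

Let $0<h\le1$, and let $\varphi\in C^1(\mathbb R)$ with $\varphi(0)=0$. We study the system of nonlinear equations

$$\sum_{i=1}^d\big(2u(x)-u(x+e_i)-u(x-e_i)\big)+h^2\varphi(u(x))=h^2f(x),\qquad x\in\mathbb Z^d. \tag{1.1}$$

For periodic $f$ and $u$ this is a finite system, namely the standard discretization of $-\Delta u+\varphi(u)=f$. Its Jacobian is an $M$-matrix when $\varphi'>0$. The Jacobi method has a convergence rate of order $h^2$, and optimal overrelaxation has a rate of order $h$ [2].

Bai, Wang and Evans [1] proved local convergence of asynchronous nonlinear multisplitting AOR methods in which every component has its own delay. Following the standard approach [3, 4], their proof shows that an update maps each small box centred at the solution into a smaller box. For discretized elliptic problems their theorem permits only $\omega<1+O(h^2)$. Yet in their one-dimensional experiment, $\omega=1.85$ needs 119 iterations where Gauss–Seidel needs 1048.

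The same gap appears in later work. The parameter range proved safe for the asynchronous second order Richardson method excludes the synchronous optimum [5]. A totally asynchronous Nesterov method converges under restrictions on its parameters [6]. With a fixed gradient delay, the classical momentum methods lose their square-root acceleration, although a method tuned to the delay recovers it [7]. These results concern particular recurrences.

The nonlinear splittings of [1] suggest a wider question. One could store auxiliary variables, extrapolate boldly, and limit the extrapolation nonlinearly whenever the boxes are in danger. Such a method might be safe under all delays and fast when there are none. For conservation laws, limiters overcome Godunov's barrier in much this way [8].

We show that, for $d\ge2$, this fails for the class of rules defined in Section 2.

- Theorem 1 treats translation invariant, lexicographically smooth rules with the box property, having $k$ variables per point and radius $R$. Under any schedule, they need at least $C^{-kR}h^{-2}$ steps to halve the error for all small data. With $k$ and $R$ bounded, they therefore cannot improve on the order of the Jacobi method.
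- Theorem 2 replaces the box property, for $C^1$ rules, by stability under delays of at most two steps. It bounds the synchronous spectral radius.
- Theorem 3 shows that a speedup exponential in $k$ is possible when $0<\kappa\le\varphi'\le1$, up to the rate of overrelaxation.

The main step is to obtain translation invariant linear schemes from a nonsmooth rule. Differentiation at a generic solution would destroy the invariance. We instead take Nesterov's lexicographic derivatives [9] along polynomials of increasing degree. A minimax argument then yields one initial error that is slow for all the resulting linear schemes and for every way of switching among them.

We also borrow state elimination for Markov chains [10] and the central index of a power series [11]. The fast method is related to lifted Markov chains [12] and to the walk on spheres [13]. It uses the rational transforms of simplices studied in [14, 15].

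## 2. Asynchronous Method Models

The monomial $z^v$ acts on grid functions by $(z^vu)(x)=u(x+v)$. Its degree is $|v|_1$. We write $\mathbf 1=(1,\dots,1)$ and

$$a(z)=h^2+\sum_{i=1}^d(2-z_i-z_i^{-1}).$$

Each grid point holds $k$ real *registers*, $y(x)=(y_1(x),\dots,y_k(x))$, and $y_1$ approximates $u$. Given an integer $R\ge1$, put $V=\{v:|v|_1\le R\}$ and $[y]_x=(y(x+v))_{v\in V}$. A *rule* is a map $G([y]_x,[f]_x)\in\mathbb R^k$. It may depend on $h$ in any way, but it does not depend on $x$.

**Method I.** Start from a field $y^0$. At step $p$, choose a set $J(p)$ of pairs $(i,x)$ and put

$$y_i^{p+1}(x)=\begin{cases}G_i(\eta,[f]_x),&(i,x)\in J(p),\\ y_i^p(x),&\text{otherwise},\end{cases}\qquad \eta_j(v)=y_j^{s}(x+v). \tag{2.1}$$

The read time $s=s(p,i,x,j,v)$ lies in $\{0,\dots,p\}$. The sets $J(p)$ and the read times form the *schedule*. In the synchronous schedule all pairs are updated and $s=p$.

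Fix weights $w_1,\dots,w_k>0$. The norm $\|\cdot\|$ of a collection of register values is the supremum of $|y_i|/w_i$. For $f$ we use the supremum norm.

A locally Lipschitz map $G$ is *lexicographically smooth* at $0$ if the iterated directional derivatives

$$G_0=G'(0;\cdot),\qquad G_{j+1}=G_j'(\xi_j;\cdot)$$

exist for every sequence of directions $\xi_j$. This class contains the $C^1$ maps and the convex functions, and it is closed under composition [9]. It therefore contains every rule assembled from $C^1$ functions, $\max$, $\min$ and norms.

We use the following two conditions.

**(A1)** $G$ is Lipschitz for $\|\eta\|<\varepsilon_0$ and $\|f\|<\varepsilon_1$, and it is lexicographically smooth at the origin.

**(A2)** There is $\sigma<1$ with the following property. For every periodic $f$, of any period, with $\|f\|<\varepsilon_1$, there is a periodic field $Y(f)$ with $\|Y(f)\|<\varepsilon_0$ whose first register solves (1.1), and

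$$\|G(\eta,[f]_x)-Y(f)(x)\|\le\sigma\,\|\eta-[Y(f)]_x\| \tag{2.2}$$

for all $x$ and all $\|\eta\|<\varepsilon_0$. Moreover, $Y(0)=0$.

Inequality (2.2) is the box property. We impose no bound on the weights, the Lipschitz constant or $1/(1-\sigma)$.

To define the second method, call $\pi=1/(D-W(z))$ a *filter* if $W$ has degree at most one, its coefficients are nonnegative, and $D>W(\mathbf 1)$. An *expression* is a finite sum of terms $c(z)\pi_1\cdots\pi_m$, with $c\neq0$ a Laurent polynomial and $m\ge1$. The *mass* of a term is $\|c\|_1\pi_1(\mathbf 1)\cdots\pi_m(\mathbf 1)$, where $\|c\|_1$ is the sum of the moduli of the coefficients. The mass of an expression is the sum of the masses of its terms.

**Method II.** Let $\mu$ and $r$ be expressions satisfying

$$1=\mu+ar. \tag{2.3}$$

Apply the following updates under any schedule.

(I) Update a register $g$ by $g\leftarrow u-\varphi(u)+f$. Relay registers, each copying a register at a neighbouring point, supply the required shifts of $u$ and $g$.

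(II) For every term $c\pi_1\cdots\pi_m$, keep a chain of $m$ registers with updates $y\leftarrow(\text{input}+Wy)/D$. The first input is $cu/\|c\|_1$ for a term of $\mu$, and $cg/\|c\|_1$ for a term of $h^2r$. Each later input is the preceding register.

(III) Replace $u$ by the sum of the last registers of all chains, multiplied by the respective numbers $\|c\|_1$.

This is a rule of radius one. Its fixed points satisfy $u=\mu u+h^2r(u-\varphi(u)+f)$.

## 3. Preliminary Knowledge

We write $\rho(\cdot)$ for the spectral radius and $|\cdot|$ for the entrywise modulus of a matrix. The constants $C$ and $c$ may change from line to line. Lemmas 1 and 2 are used in Section 4, and Lemmas 3 and 4 in Section 5.

**Lemma 1.** *Let $d\ge2$, and let $T(z)=\sum_{v\in V}T_vz^v$ have real $k\times k$ coefficients. Suppose that $P=\sum_v|T_v|$ satisfies $\rho(P)\le1$, and that $a$ divides $\det(I-T)$. Then $T(\mathbf 1)$ has an eigenvalue $\lambda$ with $|1-\lambda|\le C^{kR}h^2$, where $C$ is absolute.*

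*Proof.* All eigenvalues satisfy $|1-\lambda|\le2$. We may therefore assume $h\le C_0^{-kR}$ for a large absolute constant $C_0$.

*Part I. A null vector on an annulus.* The function $\chi(t)=1+t^2/2+t\sqrt{1+t^2/4}$ satisfies $\chi+1/\chi-2=t^2$ and $\chi(-t)=1/\chi(t)$. Its Taylor coefficients have modulus at most one. For $h\le|\xi|\le1/h$, set

$$z_1=\chi\Big(\frac h2(\xi+\xi^{-1})\Big),\qquad z_2=\chi\Big(\frac h{2\mathrm i}(\xi-\xi^{-1})\Big),\qquad z_3=\dots=z_d=1.$$

Then $a(z)=0$ and $|z_j^{\pm1}|\le3$.

Put $P$ in Frobenius normal form. The determinant of one of the corresponding diagonal blocks of $I-T$ vanishes on the whole annulus. Restricting to that block and applying a positive diagonal similarity, we may assume that $P$ is irreducible with row sums at most one.

Minors of maximal rank give a vector $\Phi(\xi)\not\equiv0$ with $\Phi=T\Phi$. Its entries are real Laurent polynomials in $z_1,z_2$ of degree at most $kR$. Write $\Phi=\sum_m c_m\xi^m$, and use the maximum norm. Since $\Phi$ is real on the unit circle, we have $c_{-m}=\bar c_m$ and $\Phi(1/\bar\xi)=\overline{\Phi(\xi)}$.

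Let $L$ be the maximum of $\|\Phi\|$ on $|\xi|=1/(8h)$. This is also its maximum on $8h\le|\xi|\le1/(8h)$. The map $\xi\mapsto1/\xi$ fixes $z_1$ and inverts $z_2$, and $z_2+z_2^{-1}=4+h^2-z_1-z_1^{-1}$. Hence

$$\Phi_j(\xi)+\Phi_j(1/\xi)\quad\text{and}\quad\Phi_j(\xi)\Phi_j(1/\xi)$$

are Laurent polynomials in $z_1$ alone, of degree at most $2kR$. On the fixed interval $[\chi(1/32),\chi(1/16)]$ they are bounded by $2L$ and $L^2$. By Bernstein's growth inequality, a polynomial of degree $m$ bounded by one on a fixed interval is bounded by $C^m$ on a fixed disc. Solving the quadratic equation for $\Phi_j(\xi)$, we get $\|\Phi\|\le C^{kR}L$ on the whole annulus. Thus $\|c_m\|\le C^{kR}Lh^{|m|}$.

For $s\ge1$, call $m\ge0$ *central* if it maximizes $\|c_m\|s^m$. At $s=1/(4h)$ this maximum is at least $L/4$, as one sees by summing the series on $|\xi|=1/(8h)$. A central index there consequently satisfies $4^m\le4C^{kR}$. Central indices are nondecreasing in $s$, so they change at most $CkR$ times on $[1,1/(4h)]$.

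Among the radii $41^{-2j}/(Rh)$, $j\ge1$, we can therefore select $s_0,\dots,s_k$ such that

$$s_0\le\frac1{1681Rh},\qquad s_{t+1}\le\frac{s_t}{1681},\qquad s_k\ge\frac{C^{-kR}}h\ge41, \tag{3.1}$$

and such that a single index $m=m(t)$ is central throughout $[s_t/41,41s_t]$. Summing two geometric series gives

$$\|\Phi(\xi)-c_m\xi^m\|\le\tfrac1{20}\|c_m\|s_t^m,\qquad|\xi|=s_t. \tag{3.2}$$

*Part II. Majorants.* Let $\gamma$ be the smaller of $1$ and the distance from $1$ to the spectrum of $T(\mathbf 1)$. We may assume $\gamma>0$. Put

$$\tau=\lceil2k/\gamma\rceil,\qquad\delta=s_k^{-2},\qquad\eta_t=3000^t\delta\tau,\qquad\beta_t=1/(8s_t).$$

By (3.1), it suffices to prove $\eta_k>10^{-4}$. Suppose that $\eta_k\le10^{-4}$.

Adjoin an absorbing state $0$ to make $P$ stochastic. Set $\Phi_0=0$ and $T_{j0}=0$. To a family of paths associate the triple $(p^0,p,p^*)$ of its total weights under $T(\mathbf 1)$, $P$ and $(1+\delta)P$. Then $|p^0|\le p\le p^*$.

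For Laurent series, $g\ll g'$ means that each coefficient of $g$ is bounded in modulus by that of $g'$. Let $M_\beta=(1-\beta(\xi+\xi^{-1}))^{-1}$, and define

$$g\prec_\beta(p^0,p,p^*)\quad\Longleftrightarrow\quad g-p^0\ll p^*M_\beta-p.$$

This relation implies $g\ll p^*M_\beta$, and it persists when $\beta$ increases. Such relations can be added. Since $M_\alpha M_\beta\ll M_{\alpha+\beta}$, they can also be multiplied: the triples multiply entrywise and the subscripts add. The bound on the coefficients of $\chi$ gives

$$T_{jl}\prec_{Rh}(T_{jl}(\mathbf 1),P_{jl},P_{jl}). \tag{3.3}$$

We claim that for each $t=0,\dots,k$ there is a set $S\ni0$ of $k+1-t$ states, with hitting time $\vartheta\ge0$, such that for all $j$

$$\mathbb E_j(1+\delta)^\vartheta\le1+\eta_t,\qquad\Phi_j=\sum_{l\in S}H_{jl}\Phi_l\quad(s_t^{-1}\le|\xi|\le s_t). \tag{3.4}$$

Here $H_{jl}$ stands in the relation $\prec_{\beta_t}$ to the triple of the paths from $j$ that first meet $S$ at $l$. For $t=0$, take all states and $H=I$. For $t=k$, the claim gives $\Phi\equiv0$, which is the desired contradiction.

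*Part III. Eliminating one state.* Assume the claim for some $t<k$, and omit the index $t$. On $|\xi|=s^{\pm1}$ we have $\sum_l|H_{jl}|\le4$.

By (3.2) and (3.4), some $i\in S\setminus\{0\}$ has $|\Phi_i(s)|\ge\frac{19}{80}\|c_m\|s^m$. Two more uses of (3.2) give $|\Phi_i|\ge\frac{11}{80}\|c_m\|s^m$ on the whole circle. Together with the reflection symmetry, this yields

$$\|\Phi\|\le8|\Phi_i|,\qquad|\xi|=s^{\pm1}. \tag{3.5}$$

Start the chain at $i$, and let $\vartheta^+\ge1$ be its first return time to $S$. Let $(p_l^0,p_l,p_l^*)$ be the triple of the paths that return at $l$. Put

$$\epsilon=1-p_i,\qquad\Theta=\sum_{l\in S}p_l^*-1\ge\delta,\qquad K_l=\sum_jT_{ij}H_{jl}.$$

Then $(1-K_i)\Phi_i=\sum_{l\ne i}K_l\Phi_l$. Since $Rh\le\beta$, (3.3) gives

$$K_l\prec_{2\beta}\big(p_l^0,\;p_l,\;p_l^*/(1+\delta)\big).$$

By (3.5),

$$|1-K_i|\le16(\epsilon+\Theta),\qquad|\xi|=s^{\pm1}. \tag{3.6}$$

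The constant term of $M_{2\beta}$ is $(1-1/(4s^2))^{-1/2}\le1+\delta$. Hence the constant term $\alpha$ of $K_i$ satisfies $|\alpha-p_i^0|\le p_i^*-p_i\le\Theta$. With (3.6), this gives

$$1-p_i^0\le17(\epsilon+\Theta). \tag{3.7}$$

We next bound $\Theta$ in terms of $1-p_i^0$. Let $\psi(x)$ be the generating function, by length, of all first returns to $i$, with weights from $T(\mathbf 1)$. Let $\tilde T$ be $T(\mathbf 1)$ with row and column $i$ deleted. Irreducibility gives $\rho(\tilde T)<1$, and

$$1-\psi(x)=\det(I-xT(\mathbf 1))/\det(I-x\tilde T).$$

Take $x=e^{-1/\tau}$. For $|\lambda|\le1$ we have $x|1-\lambda|\le|1-x\lambda|\le|1-\lambda|+1/\tau$. By the choice of $\tau$, it follows that $1-\psi(x)\le3(1-\psi(1))$.

The first returns that visit $S\setminus\{i\}$ have total probability at most $\epsilon$, and $\epsilon\le1-p_i^0$. Therefore

$$\mathbb E(1-x^{\vartheta^+})\le1-\psi(x)+\epsilon\le3(1-p_i^0+\epsilon)+\epsilon\le7(1-p_i^0).$$

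The Markov property at time $\tau$, together with (3.4), gives

$$\Theta\le(2\delta\tau+3\eta)\,\mathbb E\min(\vartheta^+/\tau,1)\le10\eta\,\mathbb E(1-x^{\vartheta^+})\le70\eta(1-p_i^0).$$

Combining this with (3.7), we obtain $\Theta\le1500\eta\epsilon\le\epsilon/4$. In particular $\epsilon>0$ and $1-p_i^*\ge3\epsilon/4$.

Now remove $i$ from $S$. The exponential moment of the new hitting time is at most

$$(1+\eta)\Big(1+\frac\Theta{1-p_i^*}\Big)\le1+3000\eta.$$

Write $1-K_i=(1-\alpha)(1-g)$, where $g$ has no constant term. Since $|1-\alpha|\ge3\epsilon/4$, Cauchy's estimate and (3.6) bound the $n$th coefficient of $g$ by $27s^{-|n|}$. Thus $g\ll M_{27/s}-1$. Geometric series then give

$$\frac1{1-g}\prec_{54/s}(1,1,1),\qquad\frac1{1-\alpha}\prec_0\Big(\frac1{1-p_i^0},\frac1{1-p_i},\frac1{1-p_i^*}\Big).$$

Define the new coefficients by $H_{jl}+H_{ji}(1-K_i)^{-1}K_l$. Decomposing paths at their visits to $i$ shows that these coefficients have the required triples. Their subscript is $3\beta_t+54/s_t\le\beta_{t+1}$. This completes the induction. ∎

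**Lemma 2.** *Let $\mathcal M_1,\dots,\mathcal M_k$ be nonempty compact convex subsets of $\mathbb R^k$. Suppose that every matrix whose $i$th row lies in $\mathcal M_i$ for all $i$ has an eigenvalue within $\gamma$ of $1$. Then there are Euclidean vectors $\xi_1,\dots,\xi_k$ with $\sum|\xi_i|^2=1$ such that*

$$\Big\langle\xi_i,\sum_jm_j\xi_j\Big\rangle\ge|\xi_i|^2-\gamma\qquad\text{for all }i\text{ and all }m\in\mathcal M_i. \tag{3.8}$$

*Proof.* Let $\mathcal D$ be the convex hull of the matrices $e_i(e_i-m)^T$ with $m\in\mathcal M_i$. Each $D\in\mathcal D$ equals $\operatorname{diag}(p)(I-M)$, where $p$ is a probability vector and $M$ is one of the given matrices.

Let $c$ be a unit eigenvector of $M$ for an eigenvalue within $\gamma$ of $1$. Then $X=\operatorname{Re}cc^*$ is positive semidefinite with trace one, and $\sum D_{ij}X_{ij}\le\gamma$. By the minimax theorem, a single positive semidefinite $X$ of trace one satisfies this inequality for all $D\in\mathcal D$. Write $X_{ij}=\langle\xi_i,\xi_j\rangle$. ∎

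**Lemma 3.** *For $d\ge2$ there are a simplex $\Sigma\subset\mathbb R^d$, a number $B>2$, a finite family $\mathcal T$ of simplices with disjoint interiors, and a nonzero $C^1$ function $s\ge0$ with the following properties. The function $s$ is a quadratic polynomial on each $\tau\in\mathcal T$ and vanishes elsewhere. Both $\Sigma$ and $B\Sigma$ are unions of members of $\mathcal T$. With $\theta=2/B$, the function*

$$p=\Delta s+\frac{1_\Sigma}{|\Sigma|}-\theta\frac{1_{B\Sigma}}{|B\Sigma|} \tag{3.9}$$

*equals a positive constant $p_\tau$ inside each $\tau\in\mathcal T$.*

*Proof.* We first construct a bump function by sup-convolution [16]. Choose $t,\alpha_0\in(0,1)$ with $t\alpha_0^2>1-1/d$. Choose finitely many unit vectors $n_i$ such that $N(e):=\max_in_i\cdot e\ge\alpha_0$ for all unit vectors $e$. The polytope $\Pi=\{N\le1\}$ lies between the balls $\mathcal B_1$ and $\mathcal B_2$ about the origin. Put

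$$g(y)=(1-N(y))_+^2=\operatorname{dist}(y,\mathbb R^d\setminus\Pi)^2,\qquad M(x)=\max_y\big(g(y)-|x-y|^2/t\big).$$

Then $M>0$ in the interior of $\Pi$, and $M=0$ elsewhere.

The function $|y|^2-g(y)$ is a supremum of affine functions. Hence $\psi=|y|^2/t-g$ is strongly convex, and it is quadratic on each of finitely many polyhedra. Its conjugate $\psi^*$ is therefore $C^1$. By [17, Theorem 11.14], $\psi^*$ is again quadratic on finitely many polyhedra. Both properties pass to $M(x)=\psi^*(2x/t)-|x|^2/t$.

Let $x_0$ be interior to $\Pi$ and to a quadratic piece, with $|x_0|>t$. The maximizer $y_0$ has $g(y_0)>0$. It is not $0$, because the objective increases from $0$ in the direction of $x_0$. Put $e=y_0/|y_0|$ and $\alpha=N(e)$. Maximizing only along the ray through $y_0$ gives, for $x$ near $x_0$,

$$M(x)\ge\frac{(1-\alpha\,e\cdot x)^2}{1-t\alpha^2}-\frac{|x-(e\cdot x)e|^2}t,$$

with equality at $x_0$. Consequently

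$$\Delta M(x_0)\ge\frac{2\alpha^2}{1-t\alpha^2}-\frac{2(d-1)}t>0. \tag{3.10}$$

Normalize $M$ to have integral one.

Choose a simplex with $\mathcal B_3\subset\Sigma\subset\mathcal B_{r_0}$. Set $\theta=\frac12(2r_0)^{-d}$, $B=2/\theta$ and $\varrho=2r_0B$. Let $\phi$ be the radial $C^1$ function that vanishes outside $\mathcal B_\varrho$ and satisfies

$$\Delta\phi=|\Sigma|^{-1}(\varrho^{-d}1_{\mathcal B_\varrho}-1_{\mathcal B_1}).$$

Its radial derivative is negative for $0<|x|<\varrho$, so $\phi>0$ inside $\mathcal B_\varrho$. With $\phi*M$ in place of $s$, the right side of (3.9) is at least

$$|\Sigma|^{-1}\varrho^{-d}\big(1_{\mathcal B_\varrho}*M-\tfrac121_{B\Sigma}\big).$$

This has a positive lower bound on $|x|\le\varrho+t$, since $1_{\mathcal B_\varrho}*M=1$ on $B\Sigma$.

Now take $s(x)=\epsilon^d\sum_{y\in\epsilon\mathbb Z^d}\phi(y)M(x-y)$. The function $\Delta M$ is a finite combination of indicators of polytopes, so $\Delta s\to\phi*\Delta M$ in $L^\infty$ as $\epsilon\to0$. For small $\epsilon$, we thus have $p>0$ almost everywhere on $|x|\le\varrho+t$. On the rest of the support of $s$, the same holds term by term, by (3.10).

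For small $\epsilon$ the support contains $B\Sigma\supset\Sigma$. Cut the support by the hyperplanes bounding all quadratic pieces and these two simplices, and triangulate the resulting cells. ∎

**Lemma 4.** *Let $n_0$ be a real Laurent polynomial of degree at most $m$ with $n_0(\mathbf 1)>0$. If $h$ and $\|n-n_0\|_1$ are small enough and $\deg n\le m$, then $n=\nu+aq$, where $\nu$ has nonnegative coefficients and $\nu(\mathbf 1)\ge n_0(\mathbf 1)/2$. The degrees and coefficients of $\nu$ and $q$ are bounded independently of $h$ and $n$.*

*Proof.* Let $H_h$ and $\Gamma_h$ be the Poisson kernel and Green function of $a$ in a large cube centred at $0$. Green's formula reads

$$z^x=\sum_yH_h(x,y)z^y+a(z)\sum_{x'}\Gamma_h(x,x')z^{x'}.$$

This gives $n=\nu+aq$ with $\nu_y=\sum_xn_xH_h(x,y)$.

For fixed $x$, the ratio $H_0(x,y)/H_0(0,y)$ tends to $1$ uniformly in $y$ as the cube grows. Otherwise, since neighbouring values differ by a factor of at most $2d$, a subsequence would converge to a nonconstant positive harmonic function on $\mathbb Z^d$. This contradicts Liouville's theorem.

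For a large fixed cube, $h=0$ and $n=n_0$, all $\nu_y$ are therefore strictly positive, with sum $n_0(\mathbf 1)$. Continuity in $h$ and $n$ finishes the proof. ∎

## 4. Convergence Analysis of Method I

**Theorem 1.** *Let $d\ge2$ and $\varphi'(0)=1$, and let $G$ satisfy (A1) and (A2). Suppose that for some schedule, some $n\geq 1$ and some $\varepsilon>0$,*

$$\|y^n-Y(f)\|\le\tfrac12\|y^0-Y(f)\| \tag{4.1}$$

*holds for all periodic $f$ and $y^0$ of norm less than $\varepsilon$. Then, with an absolute constant $C$,*

$$n\ge\max\Big\{C^{-kR}h^{-2},\ \frac{\ln2}{Rh}\Big\}.$$

*Proof.* Normalize $w_1=1$ and rescale the other registers so that all weights are one. The value $y^n(x)$ depends only on data within distance $nR$ of $x$. We may cut off $y^0-Y(f)$ outside that ball and repeat it with a large period. Thus, for small data, (4.1) implies

$$\|y^n(x)-Y(f)(x)\|\le\tfrac12\max_{|v|_1\le nR}\|y^0(x+v)-Y(f)(x+v)\|. \tag{4.2}$$

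Let $\Lambda$ be a Lipschitz constant of $G$. Insert a second fixed point in (2.2) and iterate. This gives

$$\|Y(f)(x)-Y(f')(x)\|\le\Lambda\sum_{m\ge0}\sigma^m\max_{|v|_1\le(m+1)R}|f-f'|(x+v). \tag{4.3}$$

The rest of the proof has four parts.

*Part I. A homogeneous rule.* Call a globally Lipschitz, positively homogeneous rule a *limit rule* if it has the following property. For every polynomial $f$ on $\mathbb Z^d$ there is a field $Y(f)$ of polynomial growth such that $aY_1(f)=h^2f$, and such that (2.2) and (4.2) hold for all $\eta$ and $y^0$. The schedule, $n$ and $\sigma$ remain fixed.

For a limit rule, iteration of (2.2) shows that $Y(f)$ is the only fixed point of polynomial growth. Hence $Y$ is positively homogeneous and commutes with translations. It also satisfies (4.3).

We show that $G_0=G'(0;\cdot)$ is a limit rule. Given a polynomial $f$, let $f_m$ be the periodic extension of its restriction to $[-m,m]^d$. Choose $t_m\downarrow0$ with $t_m\|f_m\|\to0$. By (4.3), the fields $Y(t_mf_m)/t_m$ have a common polynomial bound. A subsequence therefore converges pointwise.

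Since $G$ is Lipschitz and directionally differentiable at the origin, $G(t\,\cdot)/t\to G_0$ locally uniformly. Equation (1.1) and inequalities (2.2) and (4.2) each involve finitely many grid values. After scaling by $t_m$, they pass to the limit and give the required properties.

*Part II. A limit rule with linear $Y$.* For a positively homogeneous map $H$, define the subspace

$$\operatorname{Lin}H=\{\omega:H(\xi+t\omega)=H(\xi)+tH(\omega)\text{ for all }\xi\text{ and all }t\in\mathbb R\}.$$

The definition and homogeneity give

$$H'(\xi+\omega;\cdot)=H'(\xi;\cdot)\quad(\omega\in\operatorname{Lin}H),\qquad \operatorname{Lin}H'(\xi;\cdot)\supset\operatorname{Lin}H+\mathbb R\xi. \tag{4.4}$$

List the monomials in $x$ as $q_1,q_2,\dots$ in order of nondecreasing degree. Let $\mathcal P_j$ be the span of the first $j$ of them. Each $\mathcal P_j$ is translation invariant, and every translate of $q_{j+1}$ lies in $q_{j+1}+\mathcal P_j$.

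We construct limit rules $G_j$, with solution maps $Y^{(j)}$, such that

$$([Y^{(j)}(p)]_x,[p]_x)\in\operatorname{Lin}G_j\qquad(p\in\mathcal P_j,\ x\in\mathbb Z^d). \tag{4.5}$$

For $j=0$ there is nothing to check. Assume (4.5), and write $Y=Y^{(j)}$ and $q=q_{j+1}$. By uniqueness of fixed points,

$$Y(f+tp)=Y(f)+tY(p)\qquad(p\in\mathcal P_j,\ t\in\mathbb R). \tag{4.6}$$

It follows that the vectors $\xi_x=([Y(q)]_x,[q]_x)$ are all congruent modulo $\operatorname{Lin}G_j$. By (4.4), the map

$$G_{j+1}=G_j'(\xi_x;\cdot)$$

does not depend on $x$. It exists by (A1).

For a polynomial $f$, (4.3) shows that $(Y(q+tf)-Y(q))/t$ has a subsequential pointwise limit of polynomial growth as $t\downarrow0$. Apply (2.2) and (4.2) with data $q+tf$, input $[Y(q)]_x+t\eta$ and initial field $Y(q)+ty^0$. Divide by $t$ and pass to the limit, using the chain rule for the finitely many updates in (4.2). This shows that $G_{j+1}$ is a limit rule.

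Homogeneity and (4.6) give $Y^{(j+1)}(p+sq)=Y(p)+sY(q)$ for $p\in\mathcal P_j$ and $s\in\mathbb R$. By (4.4), this proves (4.5) for $j+1$.

The subspaces $\operatorname{Lin}G_j$ increase within a finite-dimensional space, so they are eventually constant. From then on $\xi_x\in\operatorname{Lin}G_j$, and hence $G_{j+1}=G_j$. For this final rule, (4.6) holds for every polynomial $p$. Its solution map is therefore linear. In Part III we denote this rule by $G$ and its solution map by $Y$. The rule itself may still be nonlinear.

*Part III. A slow initial error.* Put

$$\mathcal W=\{[Y(f)]_0:\ f\text{ a polynomial},\ [f]_0=0\}.$$

This is a linear space. Let $\mathcal L_i$ be the compact convex set of linear functionals on $(\mathbb R^k)^V$ that have norm at most $\sigma$ and agree on $\mathcal W$ with $\omega\mapsto\omega_i(0)$.

Fix $\eta$. By (2.2), the functional $\omega+t\eta\mapsto\omega_i(0)+tG_i(\eta,0)$ is well defined on $\mathcal W+\mathbb R\eta$ and has norm at most $\sigma$. The Hahn–Banach theorem yields

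$$G_i(\eta,0)=\ell(\eta)\quad\text{for some }\ell\in\mathcal L_i\text{ depending on }\eta. \tag{4.7}$$

Any choice of one functional from each $\mathcal L_i$ forms the rows of a stencil $T(z)$ with $\rho(\sum|T_v|)\le\sigma$. The linear map $f\mapsto((I-T)Y(f))(0)$ vanishes when $[f]_0=0$. By translation invariance, $(I-T)Y(f)=Sf$ for some vector stencil $S(z)$ of radius $R$. Multiply by the adjugate and use $aY_1(f)=h^2f$. We obtain

$$h^2\det(I-T)=a\,\big(\operatorname{adj}(I-T)\,S\big)_1 \tag{4.8}$$

as operators on polynomials. By interpolation, this is an identity of Laurent polynomials.

Lemma 1 thus applies to every such $T$. Let $\mathcal M_i$ consist of the restrictions of the functionals in $\mathcal L_i$ to constant fields. Lemma 2 supplies vectors $\xi_i$ satisfying (3.8) with $\gamma=C^{kR}h^2$. Let $\xi_j$ be a longest one, so that $|\xi_j|^2\ge1/k$. Take

$$f=0,\qquad y_i^0(x)=\langle\xi_i,\xi_j\rangle/|\xi_j|^2.$$

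Then $\|y^0\|=1$. Run the given schedule, and represent every update by (4.7).

Trace the value $y_j^n(0)$ backwards at random. At an update, move to each input with probability equal to the modulus of its coefficient, and die with the remaining probability. Stop on reaching an initial value. This takes at most $n$ moves.

After $t$ moves, let $Z_t$ be the vector $\xi_i$ of the current register, multiplied by the signs of the coefficients used. Put $Z_t=0$ after death, and keep $Z_t$ constant after stopping. Then

$$Z_0=\xi_j,\qquad y_j^n(0)=\mathbb E\langle Z_n,\xi_j\rangle/|\xi_j|^2.$$

By (3.8), $\mathbb E\langle Z_{t+1},Z_t\rangle\ge\mathbb E|Z_t|^2-\gamma$. Since $|Z_n|\le|Z_0|$, summation gives

$$\mathbb E\sum_{t<n}|Z_{t+1}-Z_t|^2\le\mathbb E|Z_n|^2-|Z_0|^2+2n\gamma\le2n\gamma.$$

The process takes at most $2k+1$ values. Erasing its loops therefore leaves a path from $Z_0$ to $Z_n$ with at most $2k$ steps. By the Cauchy–Schwarz inequality, $\mathbb E|Z_n-Z_0|^2\le4kn\gamma$. Hence

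$$y_j^n(0)\ge1-2k\sqrt{n\gamma}.$$

Now (4.2) forces $n\ge1/(16k^2\gamma)$. This is the first bound.

*Part IV. The second bound.* Return to the original rule. Let $f=t$ on the planes $x_1\in2N\mathbb Z$, and $f=0$ elsewhere. Run the method with zero data from $y^0=Y(f)$. At distance greater than $nR$ from the planes, $y^n=y^0$.

Iterating (4.2) and using (4.3), we find $\|Y(f)(x)\|\le C't\,2^{-N/(nR)}$ at $x_1=N$, with $C'$ independent of $N$ and $t$. As $t\downarrow0$, the field $Y_1(f)/t$ tends to the bounded solution of the linearized equation. At $x_1=N$ that solution is at least $c_hq^N$, where $c_h>0$, $q+q^{-1}=2+h^2$ and $e^{-h}\le q<1$. Letting $N\to\infty$ gives $nRh\ge\ln2$. ∎

For $C^1$ rules, a weak form of asynchronous stability can replace the box property.

**Theorem 2.** *Let $d\ge2$ and $\varphi'(0)=1$, and work on the torus $(\mathbb Z/N\mathbb Z)^d$ with $N\ge2kR+3$. Let $G$ be $C^1$ near the origin with $G(0,0)=0$. Suppose that every small fixed point $y$ for small $f$ gives a solution $y_1$ of (1.1). Suppose also that, for $f=0$, the zero field is Lyapunov stable uniformly over the schedules with $p-s\le2$. Then the Jacobian $\mathbf T$ of the synchronous iteration at zero satisfies*

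$$\rho(\mathbf T)\ge1-C^{kR}h^2.$$

*Proof.* We may assume $\rho(\mathbf T)<1$. Let $T(z)$ and $S(z)$ be the derivatives of $G$ with respect to $y$ and $f$. The implicit function theorem gives (4.8) whenever all $z_i$ are $N$th roots of unity. Both sides have degree at most $kR+1$, so (4.8) holds identically. The matrix $T(\mathbf 1)$ is the restriction of $\mathbf T$ to constant fields. By Lemma 1, it therefore suffices to prove $\rho(P)\le1$ for $P=\sum|T_v|$.

We adapt the necessity argument of Chazan and Miranker [18, 4]. Suppose that $Pw=\lambda w$ with $\lambda>1$ and $0\ne w\ge0$. For small $t>0$, the inverse function theorem gives a small field $y^0$ whose synchronous successor is $y^1=y^0-tw$.

Compute both $y^{2l+2}$ and $y^{2l+3}$ from the values in $y^{2l}$ and $y^{2l+1}$. For the former, read the larger value of an input if its coefficient in $\mathbf T$ is positive, and the smaller value if it is negative. For the latter, do the opposite. Read inputs with zero coefficient from $y^{2l+1}$ both times. All delays are at most two.

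Choose $\epsilon>0$ with $(1-\epsilon)\lambda>1$. While the iterates stay in a fixed small box, the mean value theorem gives

$$|y^{2l+2}-y^{2l+3}|\ge(1-\epsilon)|\mathbf T|\,|y^{2l}-y^{2l+1}|\ge((1-\epsilon)\lambda)^{l+1}tw.$$

The iterates thus leave that box for every small $t$, contrary to stability. ∎

## 5. Convergence Analysis of Method II

**Theorem 3.** *Let $d\ge2$, $0<\kappa<1$ and $\kappa\le\varphi'\le1$. There are constants $c>0$ and $C_1,C>1$, depending only on $d$ and $\kappa$, with the following property. For every $k\ge1$ and $0<h\le1$ there is a rule of radius one, with at most $k$ registers and weights in $[1/C,C]$, that is a global contraction in $y$ with factor*

$$\sigma=1-c\min\{h,\ C_1^kh^2\}.$$

*For every bounded $f$, the first register of its bounded fixed point solves (1.1). Updating all registers at one point costs $O(k)$ arithmetic operations and one evaluation of $\varphi$.*

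*Proof.* The Jacobi rule

$$u\leftarrow\frac{\sum_i(z_i+z_i^{-1})u+h^2(u-\varphi(u)+f)}{2d+h^2}$$

contracts with factor $1-\kappa h^2/(2d+h^2)$. Hence (1.1) has a unique bounded solution. This rule also proves the theorem when $k$ or $1/h$ is bounded. In the remaining cases we use Method II.

*Part I. Rational identities.* Take the data of Lemma 3. Put $\hat s(x_0,x)=x_0^2s(x/x_0)$ for $x_0>0$, and $\hat s=0$ otherwise. This function is $C^1$ on $\mathbb R^{1+d}$. It is a quadratic form on the cone over each $\tau\in\mathcal T$. Let $\alpha_{i\tau}$ be the constant value of $\partial_i^2\hat s$ on that cone, for $i=0,\dots,d$. Define

$$E_\tau=\prod_{b\text{ a vertex of }\tau}\frac1{\zeta_0-b\cdot\zeta},\qquad U=\frac1{d!}\int\hat s\,e^{-\zeta_0x_0+\zeta\cdot x}\,dx_0\,dx,$$

initially for $\zeta_0$ large compared with $|\zeta|$. The same transform sends the indicator of the cone over $\tau$ to $|\tau|E_\tau$. Integration by parts gives the rational identities

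$$\zeta_i^2U=\sum_\tau|\tau|\alpha_{i\tau}E_\tau,\qquad i=0,\dots,d. \tag{5.1}$$

Transforming (3.9) gives

$$E_\Sigma-\theta E_{B\Sigma}=\sum_\tau|\tau|\Big(p_\tau-\sum_{i=1}^d\alpha_{i\tau}\Big)E_\tau. \tag{5.2}$$

On each cone use the coordinates $(x_0,x)=\sum t_i(1,b_i)$, $t_i\ge0$. Integration shows that $\zeta_0U$, the transform of $\partial_0\hat s$, is a linear combination of products of $d+2$ factors $(\zeta_0-b\cdot\zeta)^{-1}$. Likewise $U=\sum_mu_m\Pi_m$, where each $\Pi_m$ is a product of $d+3$ such factors. We can arrange that

$$\sum|u_m|\le(1+\kappa/2)\sum u_m. \tag{5.3}$$

To see this, compute $U$ on a subdivision of diameter $\epsilon$. Since $s\ge0$, the coefficients of $\hat s$ in the variables $t_i$ are at least $-C\epsilon$. The negative $u_m$ therefore have sum $O(\epsilon)$, whereas $\sum u_m=U(1,0)>0$ is fixed.

*Part II. The splitting.* Let $K$ bound $|b|$ on the support of $s$. At level $j$, put $\ell=B^j$ and substitute

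$$\zeta_0=1+K\ell a(z),\qquad\zeta_i=\ell(z_i-1).$$

Denote the resulting functions by $E_\tau^j$ and $U^j$. Each factor $(\zeta_0-b\cdot\zeta)^{-1}$ becomes a filter, with

$$W=\ell\sum_i\big((K+b_i)z_i+Kz_i^{-1}\big),\qquad D-W(\mathbf 1)=1+K\ell h^2,\qquad D\le C\ell. \tag{5.4}$$

We use the levels $0\le j\le J$, where $B^Jh\le\epsilon_*$ and $\epsilon_*\le1$ is a small constant.

Write $O_j(t)$ for an expression of mass at most $Ct$ whose filters have level $j$ or $j+1$. Its number of terms, its number of filters and its polynomial degrees are also required to be bounded. Then $U^j=O_j(1)$ and $\zeta_0U^j=O_j(1)$. Consequently

$$aU^j=(\zeta_0-1)U^j/(K\ell)=O_j(1/\ell). \tag{5.5}$$

Define

$$n_{j\tau}=|\tau|\Big(p_\tau+\sum_{i=1}^d\alpha_{i\tau}(z_i^{-1}-1)-\ell^2h^2\alpha_{0\tau}\Big).$$

We have $\sum_{i\ge1}\zeta_i^2/z_i=\ell^2(h^2-a)$. Thus (5.1) and (5.2) give the exact identity

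$$E^j_\Sigma-\theta E^j_{B\Sigma}=\sum_\tau n_{j\tau}E_\tau^j+\ell^2a\big(1+K\ell h^2(1+\zeta_0)\big)U^j. \tag{5.6}$$

Corresponding denominators in $E^j_{B\Sigma}$ and $E^{j+1}_\Sigma$ differ by $K(B-1)\ell a$. Hence

$$E^j_{B\Sigma}-E^{j+1}_\Sigma=a\,O_j(\ell). \tag{5.7}$$

Let $Q=1/E_\Sigma^0$, which is a Laurent polynomial. The polynomials $Q$ and $Qn_{j\tau}$ lie within $O(\epsilon_*^2)$ of finitely many fixed polynomials that are positive at $\mathbf 1$. For small $\epsilon_*$, Lemma 4 replaces them, modulo $a$, by polynomials $\nu$ and $\nu_{j\tau}$ with nonnegative coefficients. The quotients are bounded, and $\nu(\mathbf 1)\ge1/2$.

Multiply (5.6) by $Q$, and use (5.5), (5.7) and $\ell h\le1$. We obtain

$$QE_\Sigma^j-\theta QE_\Sigma^{j+1}=\sum_\tau\nu_{j\tau}E_\tau^j+a\big(\ell^2\nu U^j+O_j(\ell)\big).$$

Multiply this by $\theta^j$ and sum over $j<J$. The left side telescopes, and (2.3) follows with

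$$\mu=\sum_{j<J}\theta^j\sum_\tau\nu_{j\tau}E_\tau^j+\theta^J\nu E_\Sigma^J,$$

$$r=\sum_{j<J}\theta^j\big(B^{2j}\nu U^j+O_j(B^j)\big)+\theta^J\frac{Q-\nu}aE_\Sigma^J.$$

Recall that $\theta B=2$. For $J\ge1$, the terms $\theta^jB^{2j}\nu U^j$ have total value at least $c2^JB^J$ at $\mathbf 1$. By (5.3), their mass is at most $1+\kappa/2$ times that value. The remaining terms of $r$ have mass at most $C2^J$. Hence, for $J$ at least a constant $J_0$,

$$r(\mathbf 1)\ge c2^JB^J,\qquad\operatorname{mass}(r)\le(1+\kappa)r(\mathbf 1),\qquad\operatorname{mass}(\mu)=1-h^2r(\mathbf 1). \tag{5.8}$$

*Part III. The contraction.* For a term of $\mu$, let $\omega_m$ be its mass. For a term of $h^2r$, let $\omega_m$ be $1-\kappa$ times its mass. Let $j(m)$ be the level at which the term arises. By (5.8) and the formulas for $\mu$ and $r$,

$$\sum_m\omega_m\le1-\kappa^2h^2r(\mathbf 1)\le1-c2^JB^Jh^2,\qquad\sum_m\omega_mB^{j(m)}\le C2^J.$$

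Put $\gamma=c'B^Jh^2$, with $c'$ small, and $\sigma=1-\gamma$. Assign the weights as follows.

- The register $u$ has weight $1$, and $g$ has weight $(1-\kappa)/\sigma$.
- A relay has the weight of its source divided by $\sigma$.
- A filter register has weight $w_{\rm in}/(D-W(\mathbf 1)-\gamma D)$, where $w_{\rm in}$ is the largest weight among the registers forming its input.

Every update other than that of $u$ then has Lipschitz constant at most $\sigma$. All chains have bounded length, and $\gamma D\le Cc'$. By (5.4), all weights are therefore comparable to one. For the same reasons, the update of $u$ has Lipschitz constant at most

$$\sum_m\omega_m\big(1+C\gamma B^{j(m)}\big)\le1-c2^JB^Jh^2+C2^J\gamma\le1-\gamma,$$

provided that $c'$ is small enough.

Let $u$ solve (1.1), so that $au=h^2g$, and give every register its exact value. By (2.3) this is a fixed point, and hence the only bounded one.

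The method has at most $C_0J$ registers and $O(J)$ coefficients. Choose the largest $J$ with $C_0J\le k$ and $B^Jh\le\epsilon_*$. This proves the theorem with $C_1=B^{1/C_0}$. If no $J\ge J_0$ qualifies, then $k$ or $1/h$ is bounded, and the Jacobi rule suffices. ∎

**Remark I.** On a torus, let a round end once every register has been updated and no later step reads a value from before that round. A contraction reduces the error bound by the factor $\sigma$ in each round [4]. With $O(\log(1/h))$ registers, Method II therefore reduces any initial error by a factor $\epsilon$ in $O(h^{-1}\log(2/\epsilon))$ rounds, whatever the delays. Conversely, under the hypotheses of Theorem 1 with $R$ fixed, a halving time $O(h^{-2+\delta})$ requires $k\ge c\delta\log(1/h)$ for small $h$.

**Remark II.** Multisplittings with congruent subdomains lead to rules that are periodic in $x$. If the period is $m$ in each direction, one can run all $m^d$ translates side by side, labelling the registers by their position in the period cell. This gives a translation invariant rule with $km^d$ registers, to which Section 4 applies under the same hypotheses.

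## 6. Examples and Limitations

The condition $d\ge2$ is necessary. For $d=1$ and $\varphi(u)=u$, let $q<1$ solve $q+q^{-1}=2+h^2$. Then $a=q^{-1}(1-qz)(1-qz^{-1})$, and the rule

$$y_2(x)\leftarrow qy_2(x+1)+qh^2f(x),\qquad y_1(x)\leftarrow qy_1(x-1)+y_2(x)$$

solves (1.1). With weights $w_1=1$ and $w_2=(1-q)/2$, it contracts with factor $(1+q)/2=1-h/2+O(h^2)$.

Some requirement of asynchronous safety is also necessary. The optimal second order Richardson method has two registers and a synchronous rate of order $h$. By Theorem 2, for $d\ge2$ and small $h$ it is unstable under delays of two steps.

Our lower bounds do not cover rules that vary aperiodically with position, such as those using a hierarchy of coarse grids. Nor do they cover methods whose safety depends on time stamps or on reading several registers atomically. We have not determined whether lexicographic smoothness can be dropped from (A1). Finally, the constants in Theorem 3 are very large. That theorem shows that the exponential dependence on $k$ in Theorem 1 cannot be removed, and we make no claim about the practical efficiency of Method II.
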